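\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\wt}{\tilde{w}}
\newcommand{\that}{\hat\theta}
\newcommand{\kij}{k_{\mathrm{IJ}}}
\newcommand{\thetaij}{\hat\theta^{\mathrm{IJ}}}
\newcommand{\cop}{C_{op}}
\newcommand{\copw}{\tilde{C}_{op}}
\newcommand{\Pspace}{\mathcal{P}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\seeproof}{\textup{(Proof in Appendix~\ref{app:proofs}.)} }

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{The Higher-Order Infinitesimal Jackknife\\ Error Bound Without Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

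\begin{document}
\maketitle

\begin{abstract}
Resampling methods such as cross validation solve one estimating equation many
times over, changing only the weights on the observations. The higher-order
infinitesimal jackknife (HOIJ) replaces these solves with a Taylor polynomial in
the weights. Giordano, Jordan, and Broderick proved that its error at order $k$
is $O(\delta^{k+1})$, where $\delta$ measures how far the new weights move the
estimating function and its derivatives. Their proof classifies, and then
bounds, the terms produced by repeated implicit differentiation. We give a short
proof of the same theorem that uses no induction and no formula for any
derivative of the estimator. The root of a polynomial equation is a smooth
function of the coefficients, the relevant coefficients lie in a compact set,
and re-weighting moves them by at most $\delta$. The only results we quote are
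Taylor's theorem and the ordinary local implicit function theorem. A brief
supplementary argument gives a closed-form constant at every order.
\end{abstract}

\section{Introduction}

An analyst who wants to know how much a fitted model owes to particular
observations can drop or duplicate them and fit again. Cross validation (CV) and
the bootstrap do this systematically, at the price of one fit per modified
dataset. When fitting is slow, it is tempting to regard the estimate as a smooth
function of data weights and extrapolate from the fit already in hand. Linear
extrapolation gives the infinitesimal jackknife of \citet{jaeckel}, and
polynomial extrapolation gives the HOIJ. The accuracy of the latter is
guaranteed by Theorem~1 of \citet{gjb}, hereafter GJB: each added order gains
one power of the size $\delta$ of the perturbation.

We show that this guarantee can be obtained without looking at the terms of the
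expansion. At any given weight vector, the derivatives of the estimator are
those of a single function, ``take the root of a polynomial,'' which has nothing
to do with the data. That function is being differentiated in a direction of
length at most $\delta$. A $k$-th derivative is $k$-linear in its direction, and
this accounts for the power $\delta^k$.

The proof consists of two lemmas and a comparison of two curves, about a page in
all. It yields both conclusions of GJB's theorem, at every order and with the
same number of derivatives, under a slightly weaker smallness condition.
Treating an estimator as a function of the Taylor coefficients of its equation
is a device we take from \citet{bg}; Section~\ref{sec:related} describes this
and other debts.

\section{Setup and notation}

We keep the symbols of GJB. Given maps $g_0,\ldots,g_N$ from a domain in $\R^D$
to $\R^D$ and weights $\wt\in\R^N$, the estimator $\that(\wt)$ is a root in
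$\theta$ of
\begin{align*}
G(\theta,\wt) := \frac1N\Big(g_0(\theta)+\sum_{n=1}^N \wt_n\, g_n(\theta)\Big).
\end{align*}
The original fit has the weight vector $1_N$ of all ones. Fix a target weight
vector $w$, and set
\begin{align*}
\Delta w := w-1_N
\qquad\textrm{and}\qquad
E(\theta) := G(\theta,w)-G(\theta,1_N).
\end{align*}
Because $G$ is affine in the weights,
\begin{align}\label{eq:affine}
G(\theta,\wt+t\Delta w)=G(\theta,\wt)+tE(\theta).
\end{align}

\begin{defn}
When they exist, the directional derivatives of the estimator and the HOIJ of
order $k$ are
\begin{align*}
\delta_w^k\that(\wt) := \frac{d^k}{dt^k}\that(\wt+t\Delta w)\Big\vert_{t=0}
\qquad\textrm{and}\qquad
\thetaij_k(w) := \sum_{j=0}^k\frac{1}{j!}\,\delta_w^j\that(1_N).
\end{align*}
\end{defn}

The largest order of interest is $\kij\ge0$, and we abbreviate $r:=\kij+1$. We
write $d^k$ for the array of $k$-th partial derivatives in the parameter, and
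$H:=d^1G$ for the Jacobian. The norm $\norm{\cdot}_2$ of an array is the
Euclidean norm of its entries. For a matrix it dominates the operator norm
$\norm{\cdot}_{op}$.

\section{Reducing to polynomial equations}\label{sec:idea}

We first describe the argument informally. Fix $\wt$ and place the origin of the
parameter space at $\that(\wt)$. By Eq.~\ref{eq:affine}, the curve
$t\mapsto\that(\wt+t\Delta w)$ follows a root of $G(\cdot,\wt)+tE$. Its first
$r$ derivatives at $t=0$ should not change if we replace $G(\cdot,\wt)$ and $E$
by their Taylor polynomials $P$ and $Q$ of order $r$. This moves the problem
into a finite-dimensional space that does not involve $N$ or the data.

\begin{defn}
Let $\Pspace$ be the vector space of polynomial maps $\R^D\to\R^D$ of degree at
most $r$, with the norm
$\norm{P}_\Pspace:=\max_{0\le k\le r}\norm{d^kP(0)}_2$.
\end{defn}

Write $R(P)$ for the root of $P$ near the origin. We then expect that
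\begin{align}\label{eq:idea}
\delta_w^k\that(\wt)=\frac{d^k}{dt^k}R(P+tQ)\Big\vert_{t=0}
=R^{(k)}(P)[Q,\ldots,Q],
\end{align}
where $R^{(k)}(P)$ is the $k$-th derivative of $R$, viewed as a $k$-linear map.
The assumptions will confine $P$ to a compact set on which $R$ is smooth, and
will give $\norm{Q}_\Pspace\le\delta$. The right side of Eq.~\ref{eq:idea} is
then $O(\delta^k)$, whatever the formula for $R^{(k)}$ may be. We now make this
precise.

\section{Assumptions and Formal Results}

\subsection{Assumptions}

Let $\Omega_w$ be the open $\varepsilon$-neighborhood of the segment from $1_N$
to $w$, for some $\varepsilon>0$. The assumptions below are those of GJB, with
the same numbering.

\begin{assu}\label{as:domain}
The set $\Omega_\theta\subseteq\R^D$ is open and convex, and it contains a root
$\that(\wt)$ of $G(\cdot,\wt)$ for each $\wt\in\Omega_w$.
\end{assu}

GJB ask that $\Omega_\theta$ contain an open $\epsilon$-neighborhood of the
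convex hull of these roots. That neighborhood is convex, and shrinking
$\Omega_\theta$ to it preserves the remaining assumptions, so convexity costs
nothing.

\begin{assu}\label{as:smooth}
Each of $g_0,\ldots,g_N$ is of class $C^r$ on $\Omega_\theta$.
\end{assu}

\begin{assu}\label{as:pd}
The unweighted Jacobian is strongly positive definite:
$v^TH(\theta,1_N)v\ge\norm{v}_2^2/\cop$ for all $\theta\in\Omega_\theta$ and
$v\in\R^D$.
\end{assu}

GJB quantify strong positive definiteness by
$\norm{H(\theta,1_N)^{-1}}_{op}\le\cop$, and use it in the form above in their
Lemma~11. The two forms agree for symmetric positive definite matrices.
Section~\ref{sec:pd} covers the case in which only the bound on the inverse is
known.

\begin{assu}\label{as:bounded}
$\norm{d^kG(\theta,1_N)}_2\le M_k$ for all $\theta\in\Omega_\theta$ and
$1\le k\le r$.
\end{assu}

\begin{assu}\label{as:complexity}
$\norm{d^kG(\theta,\wt)-d^kG(\theta,1_N)}_2\le\delta_k$ for all
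$\theta\in\Omega_\theta$, $\wt\in\Omega_w$, and $0\le k\le r$.
\end{assu}

\begin{defn}\label{def:M}
Put $\delta:=\max_{0\le k\le r}\delta_k$, and let $M$ be any number with
$M\ge\delta+\max_{1\le k\le r}M_k$.
\end{defn}

Finally, the new weights must not destroy positive definiteness.

\begin{cond}\label{cond:small}
For a fixed $0<\rho<1$, we have $\cop\delta_1\le\rho$. Put
$\copw:=\cop/(1-\rho)$.
\end{cond}

This is implied by Condition~1 of GJB, which reads
$\cop\delta_1+\cop^2M_3\delta_0\le\rho$. Our first lemma says that the
re-weighted equations are well posed.

\begin{lem}\label{lem:posed}
\seeproof
Under Assumptions~\ref{as:domain} to~\ref{as:complexity} and
Condition~\ref{cond:small}, for all $\theta\in\Omega_\theta$, $\wt\in\Omega_w$,
and $v\in\R^D$,
\begin{align}
\norm{v}_2 &\le\copw\norm{H(\theta,\wt)v}_2, \label{eq:inverse}\\
\Vert\theta-\that(\wt)\Vert_2 &\le\copw\norm{G(\theta,\wt)}_2. \label{eq:residual}
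\end{align}
Moreover, $\that$ is of class $C^r$ on $\Omega_w$.
\end{lem}

\subsection{Controlling the error}

The polynomials $P$ of Section~\ref{sec:idea} will belong to
\begin{align*}
\Kset:=\Big\{P\in\Pspace:\ P(0)=0,\ \ \norm{P}_\Pspace\le M,\ \
\norm{v}_2\le\copw\norm{d^1P(0)v}_2\textrm{ for all }v\Big\}.
\end{align*}
This set is closed and bounded, hence compact. The second lemma concerns
polynomials alone.

\begin{lem}\label{lem:poly}
\seeproof
There is a finite constant $B$, depending only on $r$, $\copw$, and $M$, with
the following property. For each $P\in\Kset$ and $Q\in\Pspace$, there is a $C^r$
curve $y(t)$ in $\R^D$, defined near $t=0$, such that
\begin{align}\label{eq:curve}
y(0)=0,\qquad P(y(t))+tQ(y(t))=0,
\end{align}
and $\norm{y^{(k)}(0)}_2\le B\norm{Q}_\Pspace^k$ for $1\le k\le r$.
\end{lem}

The curve $y$ solves the true estimating equation up to a residual of
$o(|t|^r)$. By Eq.~\ref{eq:residual} it has the same first $r$ derivatives as
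the estimator, and the main result follows.

\begin{thm}[GJB, Theorem 1]\label{thm:main}
\seeproof
Under Assumptions~\ref{as:domain} to~\ref{as:complexity} and
Condition~\ref{cond:small}, for every $k=0,\ldots,\kij$,
\begin{align*}
\sup_{\wt\in\Omega_w}\Vert\delta_w^{k+1}\that(\wt)\Vert_2\le B\delta^{k+1}
\qquad\textrm{and}\qquad
\Vert\thetaij_k(w)-\that(w)\Vert_2\le\frac{B\delta^{k+1}}{(k+1)!}.
\end{align*}
In particular, both quantities are $O(\delta^{k+1})$ as $\delta\to0$ with
$\copw$ and $M_1,\ldots,M_r$ fixed.
\end{thm}

The implied constant is the same for every $N$, every dataset, and every $w$, as
applications to CV require. The next two subsections are supplements, and
Theorem~\ref{thm:main} does not depend on them.

\subsection{Bounds on the constant}

Compactness does not say how large $B$ is. If a number is wanted, one can
construct the curve in Eq.~\ref{eq:curve} for complex $t$ and apply Cauchy's
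estimate. Only the polynomials are extended to complex arguments, so the $g_n$
need no additional smoothness.

\begin{prop}\label{prop:explicit}
\seeproof
Under the hypotheses of Theorem~\ref{thm:main}, for every $k=0,\ldots,\kij$,
\begin{align*}
\Vert\thetaij_k(w)-\that(w)\Vert_2
\le\sup_{\wt\in\Omega_w}\frac{\Vert\delta_w^{k+1}\that(\wt)\Vert_2}{(k+1)!}
\le2\copw\delta\,\big(8\copw^2M\delta\big)^k.
\end{align*}
\end{prop}

At $k=1$ the bound is $16\copw^3M\delta^2$. It has the same leading powers of
$\copw$ and $\delta$ as Corollary~4 of GJB, with a cruder constant. If the
hypotheses hold at all orders with common values of $\copw$, $M$, and $\delta$,
and if $8\copw^2M\delta<1$, it shows that the HOIJ converges geometrically to
the exact re-fit as the order grows.

\subsection{A note on positive definiteness}\label{sec:pd}

For a non-symmetric Jacobian, a bound on the inverse is weaker than
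Assumption~\ref{as:pd}. Such a bound does not by itself determine which root is
meant by $\that(\wt)$. For example, identify $\R^2$ with $\mathbb{C}$ and take
$G(\theta,\wt)=e^\theta-1$ on the strip $|\mathrm{Re}\,\theta|<1$. Here
$\delta=0$, yet $\that$ could jump from $0$ to $2\pi i$. Jumps of this kind are
the only obstruction.

\begin{prop}\label{prop:branch}
\seeproof
Theorem~\ref{thm:main} and Proposition~\ref{prop:explicit} remain true if
Assumption~\ref{as:pd} is replaced by the requirements that
$\norm{H(\theta,1_N)^{-1}}_{op}\le\cop$ on $\Omega_\theta$ and that $\that$ be
continuous on $\Omega_w$.
\end{prop}

\section{Related work}\label{sec:related}

Theorem~\ref{thm:main} is due to GJB, who extended the first-order analysis of
\citet{swiss}. Theirs is the only earlier proof of it that we know. They
introduce a family of chain-rule terms (their Definition~2), show by induction
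that every derivative is a combination of such terms obeying two order
constraints (Lemma~3), bound each term (Lemma~4), and finish with a second
induction that starts from Corollaries~1, 3, and~4. The reduction to
Lemma~\ref{lem:poly} replaces all of these steps. They obtain well-posedness
from a bound on the displacement of the root, a Lipschitz bound on $H$, a matrix
perturbation lemma, and a global inverse function theorem. Our
Lemma~\ref{lem:posed} does the same job with one integration. Their recursion is
still what one uses to compute the HOIJ, and it can give sharper numerical
bounds because it keeps the individual $M_k$ and $\delta_k$ apart.

The closest precedent for our method lies in the theory of Edgeworth expansions.
To treat minimum contrast estimators, \citet{bg} truncate the Taylor series of
the estimating equation and apply the implicit function theorem with the
coefficients as variables. They thereby approximate the estimator by a smooth
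function of sample means. We apply their truncation afresh at every weight
vector and use it only to identify derivatives, so the truncation error never
has to be bounded uniformly. More broadly, differentiating a root with respect
to the equation that defines it is a standard idea in the von Mises calculus
\citep{reeds,fernholz}.

The other ingredients are also familiar. Eq.~\ref{eq:residual} is the usual
residual bound for a strongly monotone map. \citet[Lemma~1]{wilson} use an
inequality of this type to compare leave-one-out estimates with minimizers of
Taylor approximations to the objective; their higher-order estimator differs
from the HOIJ. Deterministic low-order expansions with explicit remainders are
given by \citet{kuchibhotla} and \citet{spokoiny}. The proof of
Proposition~\ref{prop:explicit} is the classical contraction proof of the
analytic implicit function theorem, with the radii recorded. See \citet{sokal}
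for that theorem and for explicit coefficient formulas.

\section{Conclusion}

The error rate of the HOIJ follows from the smooth dependence of a nondegenerate
root on the coefficients of a polynomial, together with compactness. The
structure of the higher derivatives matters for computing the approximation, but
it is not needed to prove that the approximation is accurate.

\appendix

\section{Supporting lemmas}

We record the two textbook results on which Theorem~\ref{thm:main} rests. The
first is purely local and qualitative; see, for example, \citet{krantz}.

\begin{lem}[Implicit function theorem]\label{lem:ift}
Let $\Phi(x,p)$ be a $C^r$ map, $r\ge1$, from an open subset of $\R^D\times\R^m$
to $\R^D$. Suppose that $\Phi(x_0,p_0)=0$ and that the Jacobian in $x$ is
invertible at $(x_0,p_0)$. Then there are open sets $X\ni x_0$ and $U\ni p_0$,
with $X\times U$ in the domain, and a $C^r$ map $R:U\to X$ such that, for each
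$p\in U$, $R(p)$ is the unique root of $\Phi(\cdot,p)$ in $X$.
\end{lem}

\begin{lem}[Taylor's theorem]\label{lem:taylor}
\textup{(a)} If $f$ is $C^r$ near $0\in\R^m$, its Taylor polynomial of order $r$
is the unique polynomial $P$ of degree at most $r$ with
$f(x)-P(x)=o(\norm{x}_2^r)$.

\textup{(b)} If $f:[0,1]\to\R^D$ is $C^{k+1}$, then
\begin{align*}
\Big\Vert f(1)-\sum_{j=0}^k\frac{f^{(j)}(0)}{j!}\Big\Vert_2
\le\frac{1}{(k+1)!}\sup_{0\le t\le1}\Vert f^{(k+1)}(t)\Vert_2.
\end{align*}
\end{lem}

\section{Omitted proofs}\label{app:proofs}

The first three proofs make up the whole argument for Theorem~\ref{thm:main}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:posed}}]
By Assumptions~\ref{as:pd} and~\ref{as:complexity} and
Condition~\ref{cond:small},
\begin{align*}
v^TH(\theta,\wt)v\ge(\cop^{-1}-\delta_1)\norm{v}_2^2\ge\norm{v}_2^2/\copw.
\end{align*}
For $v=\theta-\that(\wt)$, integrating along a segment in the convex set
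$\Omega_\theta$ gives
\begin{align*}
v^TG(\theta,\wt)=\int_0^1v^TH(\that(\wt)+sv,\wt)\,v\,ds\ge\norm{v}_2^2/\copw.
\end{align*}
Cauchy--Schwarz turns these two displays into Eqs.~\ref{eq:inverse}
and~\ref{eq:residual}. By Eq.~\ref{eq:inverse} and Lemma~\ref{lem:ift}, $G$ has
a root in $\Omega_\theta$ that is a $C^r$ function of the weights near any given
$\wt$. By Eq.~\ref{eq:residual}, that root is $\that$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:poly}}]
The evaluation map $(x,P)\mapsto P(x)$ is smooth on $\R^D\times\Pspace$. For
each $P_0\in\Kset$, Lemma~\ref{lem:ift} applies at $(0,P_0)$ and gives a $C^r$
root map $R$ on an open neighborhood $U$ of $P_0$. By uniqueness, $R=0$ on
$U\cap\Kset$. Shrink $U$ so that the multilinear maps $R^{(1)},\ldots,R^{(r)}$,
which depend continuously on the base point, have bounded norms on $U$. Finitely
many such sets cover $\Kset$. Let $B$ be the largest of their bounds.

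Given $P\in\Kset$ and $Q\in\Pspace$, choose one of these sets that contains $P$,
and put $y(t):=R(P+tQ)$. Then Eq.~\ref{eq:curve} holds, and
\begin{align*}
\Vert y^{(k)}(0)\Vert_2=\Vert R^{(k)}(P)[Q,\ldots,Q]\Vert_2
\le B\norm{Q}_\Pspace^k.
\end{align*}
So far $B$ depends on $r$, $\copw$, $M$, and $D$. But every column of $d^1P(0)$
has norm at least $1/\copw$, so $\Kset$ is empty unless $D\le(\copw M)^2$, and
we may maximize $B$ over these finitely many $D$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix $\wt\in\Omega_w$ and translate the parameter so that $\that(\wt)=0$. Let $P$
and $Q$ be the Taylor polynomials of order $r$ at $0$ of $G(\cdot,\wt)$ and $E$.
Then $P\in\Kset$, by Assumptions~\ref{as:bounded} and~\ref{as:complexity} and
Eq.~\ref{eq:inverse}. Also $\norm{Q}_\Pspace\le\delta$, by
Assumption~\ref{as:complexity} at the weight vector $w$.

Take $y$ from Lemma~\ref{lem:poly}, and note that $y(t)=O(|t|)$. For small $t$
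we have $y(t)\in\Omega_\theta$ and $\wt+t\Delta w\in\Omega_w$. As $t\to0$ with
everything else fixed,
\begin{align*}
&\Vert y(t)-\that(\wt+t\Delta w)\Vert_2\\
&\quad\le\copw\norm{G(y(t),\wt)+tE(y(t))}_2
  &&\textrm{(Eqs.~\ref{eq:residual} and \ref{eq:affine})}\\
&\quad=\copw\norm{P(y(t))+tQ(y(t))}_2+o(|t|^r)
  &&\textrm{(Lemma~\ref{lem:taylor}(a))}\\
&\quad=o(|t|^r).
  &&\textrm{(Eq.~\ref{eq:curve})}
\end{align*}
Both curves are $C^r$, so by the uniqueness in Lemma~\ref{lem:taylor}(a) their
derivatives at $0$ agree up to order $r$. Hence, for $0\le k\le\kij$,
\begin{align}\label{eq:match}
\Vert\delta_w^{k+1}\that(\wt)\Vert_2=\Vert y^{(k+1)}(0)\Vert_2\le B\delta^{k+1}.
\end{align}
Since $B$ does not depend on $\wt$, this is the first bound. The second is
Lemma~\ref{lem:taylor}(b) for $f(t)=\that(1_N+t\Delta w)$. For the last
assertion, the fixed value $M=1+\max_kM_k$ satisfies Definition~\ref{def:M}
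whenever $\delta\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:explicit}}]
The first inequality is Lemma~\ref{lem:taylor}(b). For the second we may assume
$\delta>0$, by Theorem~\ref{thm:main}. Take $P$ and $Q$ as in the previous
proof. The equality in Eq.~\ref{eq:match} holds for any $C^r$ curve satisfying
Eq.~\ref{eq:curve}, so it is enough to construct one with explicit bounds.

Let $A:=(d^1P(0))^{-1}$. Since $P\in\Kset$, we have $\norm{A}_{op}\le\copw$ and
$\copw M\ge1$. Define
\begin{align*}
\eta:=\frac{1}{4\copw M}\le\frac14,\qquad
\tau:=\frac{\eta}{2\copw\delta},\qquad
T_t(x):=x-A\big(P(x)+tQ(x)\big),
\end{align*}
for $x\in\mathbb{C}^D$ and $t\in\mathbb{C}$ with $\norm{x}_2\le\eta$ and
$|t|\le\tau$. Expanding the polynomials about $0$ and applying Cauchy--Schwarz
to each term gives
\begin{align*}
\norm{d^1P(x)-d^1P(0)}_{op}\le M(e^\eta-1)\le M\eta e^\eta,
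\qquad
\norm{d^1Q(x)}_{op}\le\delta e^\eta.
\end{align*}
Therefore
\begin{align*}
\norm{d^1T_t(x)}_{op}&\le\copw(M\eta+\tau\delta)e^\eta
\le\Big(\frac14+\frac18\Big)e^{1/4}<\frac12,\\
\norm{T_t(0)}_2&\le\copw\tau\delta=\frac{\eta}{2}.
\end{align*}
Thus $T_t$ maps the closed ball of radius $\eta$ to itself and is a contraction
with constant $1/2$. The iterates $T_t^n(0)$ are polynomials in $t$ with real
coefficients, they vanish at $t=0$, and they converge uniformly on $|t|\le\tau$
to the fixed point $y(t)$. So $y$ satisfies Eq.~\ref{eq:curve}, is real for real
$t$, and is holomorphic and bounded by $\eta$ on $|t|<\tau$. Cauchy's estimate
now yields
\[
\frac{\Vert y^{(k+1)}(0)\Vert_2}{(k+1)!}\le\frac{\eta}{\tau^{k+1}}
=2\copw\delta\,\big(8\copw^2M\delta\big)^k.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:branch}}]
Assumption~\ref{as:pd} entered only through Lemma~\ref{lem:posed}.
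Eq.~\ref{eq:inverse} still holds, because
$\norm{H(\theta,\wt)v}_2\ge(\cop^{-1}-\delta_1)\norm{v}_2$. Being continuous,
$\that$ agrees locally with the root map of Lemma~\ref{lem:ift}, and so it is
$C^r$.

It remains to replace Eq.~\ref{eq:residual}. Given $\wt$, choose an open ball
$X\subseteq\Omega_\theta$ about $\that(\wt)$ and a neighborhood
$U\subseteq\Omega_w$ of $\wt$ such that $\that(U)\subseteq X$ and, on
$X\times U$, $H$ is within $1/(2\copw)$ of $H(\that(\wt),\wt)$ in operator norm.
For $(\theta,u)\in X\times U$ we have $G(\theta,u)=\bar H\,(\theta-\that(u))$,
where $\bar H$ is the average of $H(\cdot,u)$ over a segment in $X$. With
Eq.~\ref{eq:inverse}, this gives
\begin{align*}
\Vert\theta-\that(u)\Vert_2\le2\copw\norm{G(\theta,u)}_2.
\end{align*}
The proof of Theorem~\ref{thm:main} uses Eq.~\ref{eq:residual} only at points
tending to $(\that(\wt),\wt)$, and the factor $2$ is absorbed into $o(|t|^r)$.
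The rest of both proofs is unchanged.
\end{proof}

\end{document}
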